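\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Learning Gaussian Operations and the Matchgate Hierarchy: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fermionic Gaussian operations are among the few families of quantum processes that can be reconstructed from polynomially many queries.
Cudby and Strelchuk placed them in an infinite family of gates, the Matchgate Hierarchy, and gave learning theorems for Gaussian operations and for every higher level.
We derive both theorems from one elementary inequality.
At a fixed point, the inequality bounds the distance between two Gaussian operations by the distance between their orthogonal matrices.
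Averaged over the outcome of a Bell measurement, it carries a learning algorithm from one level of the hierarchy to the next, with no analysis of signs or phases.
The proof is self-contained, applies to every input operation and every precision, and improves the error from $\mathcal{O}(n^3\eta)$ to $\mathcal{O}(n\eta)$ within the original query bounds.
\end{abstract}

\begin{IEEEkeywords}
Matchgates, Fermionic Linear Optics, Process Tomography, Query Complexity.
\end{IEEEkeywords}

\section{Introduction}
Reconstructing an arbitrary $n$-qubit unitary from a black box takes exponentially many queries~\cite{hkot}, but a promise about the unitary can change this completely.
A Pauli operator is identified by a single Bell measurement~\cite{bw}.
Low~\cite{low} built on this to learn every level of the Clifford Hierarchy~\cite{gc}.
His algorithm learns the conjugates of the Pauli generators recursively, up to phase, and then recovers the lost signs with one more Bell measurement.

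Cudby and Strelchuk~\cite{cs} adapted this strategy to \emph{fermionic Gaussian operations}, or matchgate circuits~\cite{valiant,td,jm}, and to a hierarchy built upon them.
These families are continuous, so each recursive call returns only an approximation.
The approximations have unknown phases and need not anti-commute, and the difficulty is to assemble them into one unitary with controlled error.

We first fix notation.
Let $d = 2^n$ and $[2n] = \{1,\ldots,2n\}$.
The \emph{Majorana operators} are the Pauli strings
\begin{equation}
\gamma_{2l-1} = Z_1\cdots Z_{l-1}X_l, \quad
\gamma_{2l} = Z_1\cdots Z_{l-1}Y_l,
\end{equation}
for $1 \leq l \leq n$.
They are pairwise anti-commuting, traceless Hermitian unitaries.
Their ordered products $\gamma_S$, for $S \subseteq [2n]$, form an orthonormal basis of the $d \times d$ matrices under
\begin{equation}
\langle A, B\rangle \coloneqq d^{-1}\Tr(A^\dag B).
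\end{equation}

An \emph{extended Gaussian operation} is a unitary $M = M_Q$ such that
\begin{equation}\label{eq:gaussian}
M \gamma_\mu M^\dag = \sum_{\nu} Q_{\mu\nu}\gamma_\nu
\qquad (\mu \in [2n])
\end{equation}
for a real matrix $Q$.
Conjugation preserves the inner product, so $Q$ is orthogonal.
Conversely, every $Q \in O(2n)$ occurs.
Indeed, for a real unit vector $a$, the unitary $(\sum_\nu a_\nu\gamma_\nu)\gamma_{[2n]}$ realises the reflection $I - 2aa^T$, and reflections generate $O(2n)$.
Up to phase, the group $\mathcal{G}_n$ of Gaussian operations consists of the $M_Q$ with $Q \in SO(2n)$.

In this work, we give a short proof of both learning theorems of~\cite{cs}.
The main observation is that the signs never have to be identified correctly.
It is enough to bound the \emph{mean squared} error of whichever correction the Bell measurement returns.
That average turns out to be controlled by the phase-insensitive errors of the recursive calls.

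As in~\cite{low,cs}, error is measured by
\begin{equation}
D(U_1, U_2) \coloneqq \sqrt{1 - |\langle U_1, U_2\rangle|^2}.
\end{equation}
Write $\|A\|_2 = \sqrt{\Tr(A^\dag A)}$ and $\ket{\psi} = d^{-1/2}\sum_j \ket{j}\ket{j}$.
The states $(U_1\otimes I)\ket{\psi}$ and $(U_2\otimes I)\ket{\psi}$ have inner product $\langle U_1, U_2\rangle$.
If $P_1, P_2$ are the projectors onto them, then $D(U_1,U_2) = \|P_1 - P_2\|_2/\sqrt{2}$, so $D$ obeys the triangle inequality.
Since $D \leq 1$, only precision parameters $\eta \leq 1$ are of interest below.

\section{Learning Gaussian Operations}
Let $M = M_Q$ be an unknown extended Gaussian operation.
We use a 2-step protocol.
\begin{enumerate}
\item Estimate each entry of $Q$ as the mean of a Pauli measurement, obtaining a matrix $\tilde{Q}$.
\item Choose $R \in O(2n)$ minimising $\|R - \tilde{Q}\|_2$, and output $M' = M_R$.
\end{enumerate}

\begin{thm}\label{thm:gaussian}
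Let $0 < \eta \leq 1$.
For every extended Gaussian operation $M$, and hence for every $M \in \mathcal{G}_n$, the protocol makes at most $8(n/\eta)^2$ queries to $M$ and returns $M'$ with
\begin{equation}
\E\, D(M, M')^2 \leq (2n\eta)^2.
\end{equation}
In particular, $D(M,M') \leq 20n^3\eta$ with probability at least $1 - 1/(100n^4)$.
\end{thm}

This contains Theorem~1 of~\cite{cs}, which asserts error $\mathcal{O}(n^3\eta)$ w.h.p.\ from $\tilde{\mathcal{O}}((n/\eta)^2)$ queries to $M$ and $M^\dag$, for $\eta = \mathcal{O}(n^{-6})$.
The argument there recovers the magnitudes and signs of the entries separately, and its error analysis takes $Q$ to be Haar-random.

Estimating the entries directly and then rounding is due to Oszmaniec, Dangniam, Morales and Zimbor\'as~\cite{odmz}.
They work in diamond distance, combining an operator-norm estimate of $Q$ with a stability theorem for the representation $Q \mapsto M_Q$.
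More elaborate protocols now reach diamond distance $\epsilon$ with $\tilde{\mathcal{O}}(n^3/\epsilon)$ queries~\cite{cz} and with $\mathcal{O}(n^2/\epsilon)$ queries~\cite{hly}, using the same stability theorem.
For the distance $D$, a variance computation and Lemma~\ref{lem:compare} below are all that is needed.

\subsection{Estimating the orthogonal matrix}
Prepare $(I + \gamma_\mu)/d$, which is a random $+1$ eigenstate of the Pauli string $\gamma_\mu$.
Apply $M$ and measure $\gamma_\nu$.
By~\eqref{eq:gaussian}, the $\pm1$ outcome has mean
\begin{equation}
d^{-1}\Tr\bigl(\gamma_\nu M (I + \gamma_\mu) M^\dag\bigr) = Q_{\mu\nu}.
\end{equation}
Let $\tilde{Q}_{\mu\nu}$ be the average of $\lceil \eta^{-2}\rceil$ independent outcomes.
Each of the $4n^2$ entries has variance at most $\eta^2$, so
\begin{equation}\label{eq:variance}
\E\,\|\tilde{Q} - Q\|_2^2 \leq (2n\eta)^2.
\end{equation}

\subsection{Comparing unitaries through the generators}
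The anti-commutation relations give
\begin{equation}
\gamma_\mu\gamma_S\gamma_\mu = \chi_\mu(S)\gamma_S,
\quad
\chi_\mu(S) \coloneqq (-1)^{|S\setminus\{\mu\}|}.
\end{equation}
These signs distinguish the subsets: if $S \neq T$, then $\chi_\mu(S) \neq \chi_\mu(T)$ for some $\mu$.
To see this, take $\mu$ inside the symmetric difference $S \Delta T$ if its size is even.
If its size is odd, take $\mu$ outside it, which is possible because $2n$ is even.

\begin{lem}\label{lem:compare}
For any $n$-qubit unitaries $M$ and $V$, put
\begin{align}
p(S) &\coloneqq |\langle V\gamma_S, M\rangle|^2, \\
r_\mu &\coloneqq \langle M\gamma_\mu M^\dag,\, V\gamma_\mu V^\dag\rangle.
\end{align}
Then $p$ is a probability distribution,
\begin{equation}\label{eq:mean}
r_\mu = \sum_S p(S)\chi_\mu(S),
\end{equation}
and for every $T \subseteq [2n]$,
\begin{equation}\label{eq:compare}
D(M, V\gamma_T)^2 \leq \frac12\sum_\mu\bigl(1 - \chi_\mu(T)\,r_\mu\bigr).
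\end{equation}
\end{lem}
\begin{proof}
Expand the unitary $W = V^\dag M$ as $\sum_S c_S\gamma_S$.
Then $p(S) = |c_S|^2$, and these numbers sum to $\langle W,W\rangle = 1$.
Cyclicity of the trace gives $r_\mu = \langle W, \gamma_\mu W\gamma_\mu\rangle$, which is~\eqref{eq:mean}.
The right side of~\eqref{eq:compare} therefore equals
\begin{equation*}
\sum_S p(S)\,\#\{\mu : \chi_\mu(S) \neq \chi_\mu(T)\}.
\end{equation*}
This is at least $\sum_{S\neq T}p(S) = 1 - p(T)$, which is the left side.
\end{proof}

This is the Fourier proof of the Poincar\'e inequality on the Boolean cube, carried out in the Pauli basis, a standard technique in the analysis of quantum Boolean functions~\cite{mo}.
The same link between conjugated generators and Pauli coefficients is used for circuit verification in~\cite{verify}.

\subsection{Bounding the error}
Apply Lemma~\ref{lem:compare} with $V = M_R$ and $T = \emptyset$.
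Here $r_\mu = \sum_\nu Q_{\mu\nu}R_{\mu\nu}$, and the rows of $Q$ and $R$ are unit vectors, so
\begin{equation}
D(M, M_R)^2 \leq \frac12\sum_\mu(1 - r_\mu) = \frac14\|Q - R\|_2^2.
\end{equation}
Since $Q$ is a candidate in the minimisation defining $R$, the triangle inequality gives $\|Q - R\|_2 \leq 2\|Q - \tilde{Q}\|_2$.
Hence $D(M,M_R) \leq \|Q - \tilde{Q}\|_2$.
Both error bounds in Theorem~\ref{thm:gaussian} now follow from~\eqref{eq:variance}, the second by Markov's inequality.

\subsection{Complexity}
The protocol makes $4n^2\lceil\eta^{-2}\rceil \leq 8(n/\eta)^2$ queries, which completes the proof of Theorem~\ref{thm:gaussian}.
It needs no ancillas and no queries to $M^\dag$.
It also runs in polynomial time, since $R$ is read off from a singular value decomposition of $\tilde{Q}$~\cite{procrustes}.
If $M \in \mathcal{G}_n$, one may minimise over $SO(2n)$ instead; the proof is unchanged and the output is Gaussian.

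\section{Matchgate Hierarchy}
We recall the definition from~\cite{cs}.
The first level $\mathcal{M}_1$ consists of the unitaries $\sum_\mu a_\mu\gamma_\mu$ with real coefficients.
For $k \geq 1$, an $n$-qubit unitary $M$ belongs to $\mathcal{M}_{k+1}$ if
\begin{equation}
M\gamma_\mu M^\dag \in \mathcal{M}_k \quad \text{for all } \mu \in [2n].
\end{equation}

We use only two facts about these sets.
First, $\mathcal{M}_2$ is by definition the set of extended Gaussian operations, so Theorem~\ref{thm:gaussian} applies to it.
Second, $M\gamma_\mu M^\dag$ is its own inverse.
A query to it, or to its inverse, therefore costs two queries to the oracles for $M$ and $M^\dag$.

\section{Learning Matchgate Hierarchy Operations}
Recursive calls determine the operators $M\gamma_\mu M^\dag$ only up to phase, so they cannot tell $M$ from $M\gamma_S$.
Following~\cite{low,cs}, we resolve this with one Bell measurement.
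What is new here, to our knowledge, is the analysis.
The outcome of that measurement has exactly the distribution $p$ of Lemma~\ref{lem:compare}, and averaging~\eqref{eq:compare} over it replaces $r_\mu$ by $r_\mu^2$.
All signs then disappear from the bound.

\begin{lem}\label{lem:lift}
Let $M$ be an unknown $n$-qubit unitary, and let $B_1,\ldots,B_{2n}$ be any known $n$-qubit unitaries.
With one query to $M$, we can produce a unitary $M'$ such that
\begin{equation}
\E\, D(M,M')^2 \leq 2\sum_\mu D(M\gamma_\mu M^\dag, B_\mu)^2.
\end{equation}
\end{lem}
\begin{proof}
By compactness, we can choose a unitary $V$ minimising
\begin{equation*}
L(V) \coloneqq \sum_\mu D(V\gamma_\mu V^\dag, B_\mu)^2.
\end{equation*}
This uses no queries.
Measure $(M\otimes I)\ket{\psi}$ in the orthonormal basis $\{(V\gamma_S\otimes I)\ket{\psi}\}_S$, and on outcome $T$ return $M' = V\gamma_T$.

In the notation of Lemma~\ref{lem:compare}, outcome $T$ has probability $p(T)$.
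Thus $\E\,\chi_\mu(T) = r_\mu$ by~\eqref{eq:mean}, and averaging~\eqref{eq:compare} gives
\begin{align}
\E\, D(M,M')^2
&\leq \frac12\sum_\mu (1 - r_\mu^2) \nonumber\\
&= \frac12\sum_\mu D(M\gamma_\mu M^\dag, V\gamma_\mu V^\dag)^2 \nonumber\\
&\leq L(M) + L(V) \leq 2L(M).
\end{align}
The last line uses the triangle inequality through $B_\mu$, the bound $(x+y)^2 \leq 2x^2 + 2y^2$, and the minimality of $L(V)$.
\end{proof}

The $B_\mu$ need not be Hermitian, anti-commuting or even accurate.
We can therefore apply the lemma to whatever the recursive calls return, without conditioning on their success.

\begin{thm}\label{thm:hierarchy}
Let $k \geq 2$ and $0 < \eta \leq 1$, and set
\begin{equation}
K_k(\eta) \coloneqq 9\cdot 4^{2(k-2)}\cdot n^{2(k-2)}\cdot(n/\eta)^2.
\end{equation}
There is an algorithm which, for every $M \in \mathcal{M}_k$, makes at most $K_k(\eta) - 1$ queries to $M$ and $M^\dag$ and returns a unitary $M'$ with
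\begin{equation}\label{eq:mse}
\E\, D(M,M')^2 \leq (2n\eta)^2.
\end{equation}
In particular, $D(M,M') \leq 20n^3\eta$ with probability at least $1 - 1/(100n^4)$.
\end{thm}
\begin{proof}
We use induction on $k$.
Theorem~\ref{thm:gaussian} gives the case $k = 2$, since $8(n/\eta)^2 \leq K_2(\eta) - 1$.

Let $M \in \mathcal{M}_{k+1}$.
For each $\mu$, run the level-$k$ algorithm on $M\gamma_\mu M^\dag$ with parameter $\eta' = \eta/\sqrt{4n}$, and call its output $B_\mu$.
Then apply Lemma~\ref{lem:lift}.
Taking the expectation over the $B_\mu$ as well,
\begin{equation}
\E\, D(M,M')^2 \leq 2\cdot 2n\cdot(2n\eta')^2 = (2n\eta)^2.
\end{equation}
There are $2n$ recursive calls, each of their queries costs two of ours, and the lemma uses one more.
Since $4nK_k(\eta') = K_{k+1}(\eta)$, the total is at most
\begin{equation}
4n\bigl(K_k(\eta') - 1\bigr) + 1 \leq K_{k+1}(\eta) - 1.
\end{equation}
This completes the induction.
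The last claim follows from Markov's inequality.
\end{proof}

This contains Theorem~2 of~\cite{cs}, which asserts error $\mathcal{O}(n^3\eta)$ w.h.p.\ from
\begin{equation*}
\tilde{\mathcal{O}}\bigl(4^{3(k-2)}\cdot n^{2(k-2)}\cdot(n/\eta)^2\bigr)
\end{equation*}
queries for sufficiently small $\eta$.

In both of our theorems, the usual majority argument gives error $12n\eta$ with any failure probability $\delta$.
Run the algorithm independently $m = \lceil 8\ln(1/\delta)\rceil$ times.
By~\eqref{eq:mse}, each estimate is within $4n\eta$ of $M$ with probability at least $3/4$.
By Hoeffding's inequality, more than half of the estimates are this close, except with probability $e^{-m/8} \leq \delta$.
Return any estimate that is within $8n\eta$ of more than half of the $m$ estimates.
On the good event such an estimate exists, and it is within $8n\eta$ of one that is within $4n\eta$ of $M$.

Like its counterpart in~\cite{cs}, Theorem~\ref{thm:hierarchy} bounds the number of queries.
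For $k \geq 3$, we do not claim that $V$ can be found or implemented in polynomial time.
Grewal and Liang~\cite{gl} obtain efficient learning of the hierarchy in diamond distance as an application of a general framework.
That framework comprises learning algorithms for unitaries with restricted Pauli spectra, a comparison of unitaries through their conjugated generators, and a compiler that reassembles the estimates.
Their comparison theorem is a diamond-distance relative of the case $T = \emptyset$ of Lemma~\ref{lem:compare}.
For the query bounds of~\cite{cs}, Lemmas~\ref{lem:compare} and~\ref{lem:lift} and the variance bound~\eqref{eq:variance} suffice.

\begin{thebibliography}{99}

\bibitem{hkot}
J. Haah, R. Kothari, R. O'Donnell, and E. Tang, ``Query-optimal estimation of unitary channels in diamond distance,'' in \emph{Proc. FOCS}, 2023, arXiv:2302.14066.

\bibitem{bw}
C. H. Bennett and S. J. Wiesner, ``Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states,'' \emph{Phys. Rev. Lett.}, vol. 69, pp. 2881--2884, 1992.

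\bibitem{low}
R. A. Low, ``Learning and testing algorithms for the Clifford group,'' \emph{Phys. Rev. A}, vol. 80, 052314, 2009.

\bibitem{gc}
D. Gottesman and I. L. Chuang, ``Demonstrating the viability of universal quantum computation using teleportation and single-qubit operations,'' \emph{Nature}, vol. 402, pp. 390--393, 1999.

\bibitem{cs}
J. Cudby and S. Strelchuk, ``Learning Gaussian operations and the Matchgate Hierarchy,'' 2024, arXiv:2407.12649.

\bibitem{valiant}
L. G. Valiant, ``Quantum computers that can be simulated classically in polynomial time,'' in \emph{Proc. STOC}, 2001, pp. 114--123.

\bibitem{td}
B. M. Terhal and D. P. DiVincenzo, ``Classical simulation of noninteracting-fermion quantum circuits,'' \emph{Phys. Rev. A}, vol. 65, 032325, 2002.

\bibitem{jm}
R. Jozsa and A. Miyake, ``Matchgates and classical simulation of quantum circuits,'' \emph{Proc. R. Soc. A}, vol. 464, pp. 3089--3106, 2008.

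\bibitem{odmz}
M. Oszmaniec, N. Dangniam, M. E. S. Morales, and Z. Zimbor\'as, ``Fermion Sampling: a robust quantum computational advantage scheme using fermionic linear optics and magic input states,'' \emph{PRX Quantum}, vol. 3, 020328, 2022.

\bibitem{cz}
A. Christensen and A. Zhao, ``Learning fermionic linear optics with Heisenberg scaling and physical operations,'' 2026, arXiv:2602.05058.

\bibitem{hly}
E. He, Z. Li, and Y. Yang, ``Query-optimal unitary channel tomography in diamond distance with parallel access,'' 2026, arXiv:2609.38145.

\bibitem{mo}
A. Montanaro and T. J. Osborne, ``Quantum boolean functions,'' \emph{Chicago J. Theor. Comput. Sci.}, 2010, arXiv:0810.2435.

\bibitem{verify}
``Beyond exact equivalence: verifying approximate quantum compilation with Pauli propagation,'' 2026, arXiv:2612.13462.

\bibitem{procrustes}
P. H. Sch\"onemann, ``A generalized solution of the orthogonal Procrustes problem,'' \emph{Psychometrika}, vol. 31, pp. 1--10, 1966.

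\bibitem{gl}
S. Grewal and D. Liang, ``Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity,'' arXiv:2510.00168.

\end{thebibliography}

\end{document}
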